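# Ramp Exponents in Random Matrix Models with Weakly Broken Extensive Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate symmetry enhances the ramp of the spectral form factor (SFF). For a chain of equal sectors the enhancement decays diffusively, and the SFF grows as $\sqrt t$. We ask what replaces this law when the charge is a sum over $n$ sites. We consider Gaussian ensembles in which a compact connected group acts on each site and is broken, with strength $\epsilon$, by few-body operators with random matrix elements. The ensembles include a neutral factor of dimension at least polynomial in $n$ and $t$. For $1\ll\epsilon^2t\le n$ we prove that the connected SFF in the bulk of the spectrum is of order $t^{1-\lambda}$, up to a determined power of a logarithm. Here $\lambda$ is a singularity exponent (a log canonical threshold) of the equations for the unbroken symmetry. It is at most the number of broken generators, and every positive rational value occurs. The perturbation $c^\dagger ccc+\text{h.c.}$ gives a flat SFF, while the reaction $2A\leftrightarrow3B$ gives $t^{1/6}$.

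## 1 Introduction

Chaotic quantum systems share the spectral correlations of random matrices, but only after a delay. During this delay the ramp of the spectral form factor is multiplied by a sum of return probabilities of the slow variables. This mechanism was found for a diffusing particle [1], and later in many-body systems with conservation laws or constraints [2–4].

Baumgartner, Delacrétaz, Nayak and Sonner [5] studied the case where the slow variable is the charge of a weakly broken symmetry. For $Q$ equal sectors, coupled to their neighbours at a rate $\Gamma$, they found an enhancement $Q/\sqrt{4\pi\Gamma t}$. The SFF then grows as $\sqrt t$, a regime they named Hilbert space diffusion. They also expected this law in the complex SYK model perturbed by $c^\dagger ccc+\text{h.c.}$, on the grounds that the largest sectors dominate, and compared it with numerics for 13 fermions.

However, the slope of a ramp does not depend on the size of the block that produces it. Sectors far from half filling therefore count as much as central ones, and their rates can be very different. This raises the question we answer here: *which power laws can a weakly broken extensive symmetry produce, and what selects one?*

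Let a compact connected Lie group $G$ act on each of $n$ sites by matrices $u_g\in U(d)$. Let Hermitian $k$-site operators $v_a$, with $\sum_av_a^2=1$, break $r\ge1$ of its generators. In section 2.1 we build from these data a Gaussian Hamiltonian on $(\mathbb C^d)^{\otimes n}\otimes\mathbb C^N$, where the last factor is neutral. Its filtered connected SFF is

$$K(t)=\operatorname{Var}\operatorname{Tr}\big[f(H)e^{iHt}\big],\tag{1.1}$$

where $f\ne0$ is real, smooth and compactly supported in the bulk $(-2,2)$.

Let $X$ be the Zariski closure of $\{u_g\}$ in the projective space of $d\times d$ matrices. Write $D$ for its complex dimension and Vol for its Fubini–Study volume. For $x$ of unit Hilbert–Schmidt norm, put

$$h(x)=\frac12\sum_a\big\|[v_a,x^{\otimes k}]\big\|_2^2,\qquad Z(s)=\frac1{\pi^D}\int_Xe^{-sh}\,d\mathrm{Vol}.\tag{1.2}$$

At large $s$ one has $Z(s)\asymp s^{-\lambda}(\log s)^{m-1}$, with $\lambda$ rational and $m$ a positive integer. Here $\asymp$ means equality up to constant factors. We denote by $Q\asymp n^D$ the enhancement of the ramp when the symmetry is exact.

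**Theorem.** *Fix $G,u,v_a,f$. In the ensemble of section 2.1, let $n\ge k$, $0<\epsilon\le\frac12$, $t\ge t_0$ and $N\ge Q^3t^6$, and put $s=\epsilon^2t$. The time $t_0$ and all implied constants depend only on the fixed data.*

1. *Throughout the window $2\le s\le n$,*
$$K(t)\asymp t\,n^D\,s^{-\lambda}(\log s)^{m-1}.\tag{1.3}$$
2. *As $n\to\infty$ and $\epsilon\to0$ at fixed $s>0$,*
$$\frac{K(t)}{t\,n^D}\to\int\frac{dE}{2\pi}\,f(E)^2\,Z\big(s\sqrt{4-E^2}\big).\tag{1.4}$$
3. *One always has $\lambda\le r$. Every positive rational $\lambda$ occurs for some $G,u,v_a$.*
4. *For the particle number symmetry of qubits, let $\kappa$ be the integer (3.2). Then $K(t)\asymp t\,(1+ns^{-1/\kappa})$ for all $s\ge2$.*

Inside the window, the condition on $N$ is met by $O(\log(n/\epsilon))$ neutral qubits. Some cases of (1.3) are as follows.

| Symmetry | Perturbation | $r$ | $\lambda$ | Time dependence of $K$ |
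|---|---|---|---|---|
| $U(1)$ | $c^\dagger ccc$ | 1 | 1 | constant |
| $U(1)$ | $c^\dagger c^\dagger cccc$ | 1 | 1/2 | $t^{1/2}$ |
| $U(1)^2$ | $2A\leftrightarrow2B$ | 1 | 1 | $\log(\epsilon^2t)$ |
| $U(1)^2$ | $2A\leftrightarrow3B$ | 1 | 5/6 | $t^{1/6}$ |
| $SU(2)$ | field along one axis | 2 | 2 | $t^{-1}$ |
| $SU(2)$ | XYZ couplings | 3 | 3 | $t^{-2}$ |
| $U(2)$, with holes | XYZ couplings | 3 | 2 | $t^{-1}$ |

The closest earlier predictions are those of Winer and Swingle. They argued that the enhancement is the trace of a Markov semigroup [4], and treated non-abelian symmetries that are spontaneously broken [6]. Their Gaussian theory gives a factor $(1-e^{-\gamma t})^{-1}$ for each relaxing mode, which suggests $\lambda=r$. In our ensembles this count is only an upper bound. Approximate symmetries have also been discussed recently for cross form factors [7].

We use the description of symmetries as ground states of superoperators, due to Moudgalya and Motrunich [8]. The variety $X$ is the one-replica commutant manifold of Lastres and Moudgalya [9]. For exact symmetries, they relate singularities of its multi-replica versions to voids and slow entanglement growth.

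On the rigorous side, trace fluctuations are known for band matrices [10, 11] and for a fixed block structure [12, 13]. Our Proposition 2 is a version of the global fluctuation formula of [10, 12] whose error is explicit in both $t$ and $Q$. Proposition 1(b) is a Szegő limit of a familiar type [14, 15]. Low eigenvalues of Toeplitz operators were counted in [16] for symbols vanishing on smooth or crossing submanifolds. Our main estimate, Proposition 1(c), allows arbitrary singularities of both $X$ and the zero set of $h$.

#### Plan of the paper

In **section 2** we define the ensemble and count the slow modes of its Golden Rule generator. **Section 3** works out the examples. In **section 4** we derive the SFF from loop equations and complete the proof of the theorem. **Section 5** discusses the scope of the result, and the appendix proves a geometric estimate.

## 2 Golden Rule dynamics of extensive charges

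### 2.1 The ensemble and its rates

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. The operators conserved by the symmetry form the algebra

$$\mathcal A=\operatorname{span}\{u_g^{\otimes n}\otimes1_N:g\in G\}.$$

If the Hilbert space decomposes into irreducible representations as $\bigoplus_RV_R\otimes\mathbb C^{N_R}$, then $\mathcal A=\bigoplus_R\operatorname{End}(V_R)\otimes1$. We set $Q=\dim\mathcal A=\sum_R(\dim V_R)^2$.

Let $\Pi$ be the orthogonal projection onto $\mathcal A$. It is the average of $B\mapsto wBw^\dagger$ over unitaries $w$ that commute with $G$. In particular $\Pi(AB)=A\,\Pi(B)$ for $A\in\mathcal A$.

Let $\Phi(B)=\sum_av_aBv_a$, with the $v_a$ acting on the first $k$ sites. Our Hamiltonian is

$$H=\sqrt{1-\epsilon^2}\,H_0+\epsilon V,\qquad\mathbb E[H_0BH_0]=\Pi B,\qquad\mathbb E[VBV]=\Pi\Phi\Pi B,\tag{2.1}$$

where $H_0$ and $V$ are independent centred Gaussian Hermitian matrices. The matrix $H_0$ has one GUE block for each $R$. The matrix $V$ has the covariance of $\sum_a(w_av_aw_a'+\text{h.c.})/\sqrt2$, with independent Haar unitaries $w_a,w_a'$ commuting with $G$. Elements of $\mathcal A$ are permutation invariant, so averaging $\Phi$ over all choices of sites would not change (2.1).

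For $U(1)$ acting on qubits the blocks have sizes $N\binom nq$. The entries of $V$ are independent up to Hermiticity. Their variance in each block is the mean square matrix element of the $v_a$ in that block, summed over $a$.

The normalisation $\sum_av_a^2=1$ gives all sectors the same semicircle. If $\sum_av_a^2\le1$ is merely $G$-invariant, we append the operator $(1-\sum_av_a^2)^{1/2}$. It commutes with $G$ and drops out of $h$.

The covariance of $H$ is $\eta(B)=\mathbb E[HBH]$, where

$$\eta=(1-\epsilon^2L)\Pi,\qquad LB=\frac12\,\Pi\sum_a[v_a,[v_a,B]]\quad(B\in\mathcal A).\tag{2.2}$$

One has $0\le L\le2$ and $L1=0$. For abelian $G$, the operator $\epsilon^2\sqrt{4-E^2}\,L$ is the Golden Rule rate matrix at energy $E$. Following [4, 5], we therefore consider the effective number of sectors

$$\mathcal N(s)=\operatorname{Tr}_{\mathcal A}e^{-sL}\ge1.\tag{2.3}$$

Its relation to the SFF is proved in section 4.

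### 2.2 Phase space and the exponent

Regard $d\times d$ matrices as vectors in $\mathbb C^{M+1}$, with $M=d^2-1$. The invertible elements of $X\subset\mathbb P^M$ form the complexification of the image of $G$ in $PGL_d$. Hence $X$ is irreducible, and $D$ is the real dimension of that image.

A homogeneous polynomial vanishes on all $u_g$ exactly when it vanishes on $X$. Dropping the neutral factor, this gives

$$\mathcal A=\operatorname{span}\{x^{\otimes n}:x\in X\}\subset\operatorname{Sym}^n\mathbb C^{M+1}.\tag{2.4}$$

Points are always represented by unit vectors. In this picture $L$ is the compression to $\mathcal A$ of the $k$-site operator $b=\frac12\sum_a[v_a,[v_a,\cdot\,]]\ge0$, and $h(x)=\langle x^{\otimes k},b\,x^{\otimes k}\rangle$. In particular $\sqrt h$ is Lipschitz on all of $\mathbb P^M$.

We normalise distances by $\cos\operatorname{dist}(x,y)=|\langle x,y\rangle|$, and write $\delta$ for the degree of $X$. The theorems of Wirtinger and Lelong [17] give $\mathrm{Vol}(X)=\delta\pi^D/D!$ and

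$$\frac{\pi^D}{D!}\sin^{2D}\!\rho\le\mathrm{Vol}\big(X\cap B(x,\rho)\big)\le\delta\,\frac{\pi^D}{D!}\sin^{2D}\!\rho\qquad(x\in X,\ \rho\le\tfrac\pi2).\tag{2.5}$$

By (2.4), $Q$ is the Hilbert function of $X$. Therefore $Q\sim\delta n^D/D!=(n/\pi)^D\,\mathrm{Vol}(X)$.

The exponent comes from the standard use of resolution of singularities [18, 19]. Hironaka's theorem gives a smooth projective $Y$ and a birational morphism $Y\to X$ on which two ideals are locally generated by monomials in common coordinates. The first is generated by the entries of the $[v_a,x^{\otimes k}]$. The second is generated by the $D\times D$ minors of the differential of $Y\to\mathbb P^M$. In each of finitely many charts we then have

$$h\asymp\prod_i|z_i|^{2a_i},\qquad d\mathrm{Vol}\asymp\prod_i|z_i|^{2b_i}\,d^2z_i.$$

Define

$$\lambda=\min_{\text{charts}}\ \min_{i:\,a_i>0}\frac{b_i+1}{a_i},\tag{2.6}$$

and let $m$ be the largest number of divisors $z_i=0$ that attain this minimum and meet at a point. For smooth $X$, $\lambda$ is the log canonical threshold of the commutator ideal. In general it is the Mather version of that threshold [20].

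On a unit polydisc with the above measure, the variables $-\log|z_i|^{2a_i}$ are independent exponentials with rates $(b_i+1)/a_i$. The tail of their sum gives

$$\Omega(\mu):=\mathrm{Vol}\{x\in X:h(x)\le\mu\}\asymp w(\mu):=\mu^\lambda\log^{m-1}(2+1/\mu)\qquad(0<\mu\le1).\tag{2.7}$$

The upper bound holds for all $\mu>0$, and $w(c\mu)\le c^\lambda w(\mu)$ for $c\ge1$. Integrating by parts gives $Z(s)\asymp w(1/s)$ for $s\ge1$.

To compare $\lambda$ with $r$, consider the orbit map $x\mapsto\big(x^{\otimes k}v_a(x^{\otimes k})^{-1}\big)_a$ on the invertible part of $X$. It has constant rank. The $v_a$ are Hermitian, so their stabiliser algebra is the complexification of the unbroken algebra, and the rank is $r$. Near any invertible zero of $h$, including $x=1$, there are thus coordinates in which $h\asymp|z_1|^2+\dots+|z_r|^2$. Such a neighbourhood contributes $\asymp\mu^r$ to $\Omega(\mu)$. Consequently

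$$\lambda\le r\le D,\tag{2.8}$$

and $\lambda<r$ requires a non-invertible zero.

This also explains the difference from [5]. For a ring of equal blocks, the group elements are orthogonal eigenvectors of $L$. The trace is then a sum over one real angle, which gives $s^{-1/2}$. For an extensive charge the angle is complexified, and each ordinary zero gives $s^{-1}$.

### 2.3 Counting the slow modes

Let $\nu(\mu)$ be the number of eigenvalues of $L$ that are at most $\mu$.

**Proposition 1.** *With constants independent of $n$:*

*(a) $\mathcal N(s)\ge c\,n^DZ(s)$ for all $s\ge0$.*

*(b) $n^{-D}\mathcal N(s)\to Z(s)$ as $n\to\infty$, locally uniformly in $s$.*

*(c) $\nu(\mu)\le Cn^Dw(\mu)$ for $\mu\ge1/n$, and $\mathcal N(s)\le Cn^Dw(1/s)$ for $0<s\le n$.*

The proof does not use the group. It applies to any irreducible $X\subset\mathbb P^M$ and any $b\ge0$ whose symbol $h$ vanishes somewhere on $X$ but not everywhere.

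*Proof of (a).* As in the Berezin–Lieb inequalities [21], introduce

$$\mathcal R=(n/\pi)^D\int_X|x^{\otimes n}\rangle\langle x^{\otimes n}|\,d\mathrm{Vol}(x).$$

Its nonzero spectrum is that of the integral kernel $(n/\pi)^D\langle x,y\rangle^n$. The Schur test, the inequality $\cos^n\!\rho\le e^{-n\rho^2/2}$ and (2.5) give $\|\mathcal R\|\le C$. Jensen's inequality in each state $x^{\otimes n}$ now yields

$$C\,\mathcal N(s)\ge\operatorname{Tr}(\mathcal Re^{-sL})\ge n^DZ(s).$$

*Proof of (b).* The integral $(n/\pi)^D\int_X|\langle x,y\rangle|^{2n}d\mathrm{Vol}(y)$ is uniformly bounded. By Laplace's method it tends to 1 at every smooth point $x$. Hence $\operatorname{Tr}\mathcal R^2\sim\operatorname{Tr}\mathcal R\sim Q$, so that $\operatorname{Tr}_{\mathcal A}(\mathcal R-1)^2=o(Q)$. By Cauchy–Schwarz,

$$\mathcal N(s)=\operatorname{Tr}(\mathcal Re^{-sL})+o(Q).$$

The operator $L$ is also the compression of the average of $b$ over all ordered $k$-tuples of distinct sites. In the state $x^{\otimes n}$ this average has mean $h(x)$. Its variance is $O(1/n)$, because disjoint tuples are uncorrelated. Thus $(L-h(x))x^{\otimes n}\to0$ uniformly on $X$, which proves convergence at each $s$. Monotonicity in $s$ makes the convergence locally uniform.

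*Proof of (c).* We work in the ambient projective space, where coherent states resolve the identity exactly. Let $dy$ be the invariant probability measure on $\mathbb P^M$ and put $d_n=\binom{n+M}M$. Then $d_n\int|y^{\otimes n}\rangle\langle y^{\otimes n}|\,dy$ is the symmetriser $S_n$.

Let $P_\mu$ project onto the eigenvectors counted by $\nu(\mu)$, and set $\varphi(y)=\|P_\mu y^{\otimes n}\|^2$. Then $d_n\int\varphi\,dy=\nu(\mu)$. We show that $\varphi$ is concentrated where $h$ is small and $y$ is close to $X$.

The first fact is a finite de Finetti estimate [22]. For a symmetric unit vector $\xi$,

$$d_n\int h(y)\,|\langle y^{\otimes n},\xi\rangle|^2dy=\frac{d_n}{d_{n+k}}\operatorname{Tr}\big[S_{n+k}(|\xi\rangle\langle\xi|\otimes b)\big]\le\langle\xi,b\,\xi\rangle+\frac Cn.$$

Indeed, all but a fraction $O(1/n)$ of the permutations in $S_{n+k}$ send the last $k$ sites into the first $n$. Each of these contributes $\langle\xi,b\,\xi\rangle$, and the others contribute bounded amounts. Summing over eigenvectors and using $\mu\ge1/n$ gives $d_n\int h\varphi\,dy\le C_1\mu\,\nu(\mu)$. By Markov's inequality,

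$$\nu(\mu)\le2d_n\int_{h\le2C_1\mu}\varphi\,dy.\tag{2.9}$$

The second fact is proved in the appendix. If $P$ projects onto $\mathcal A$, then for every $p$,

$$\varphi(y)\le\|Py^{\otimes n}\|^2\le C_p\big(1+\sqrt n\operatorname{dist}(y,X)\big)^{-p}.\tag{2.10}$$

For $\ell=1,2,\dots$ define the tube

$$\mathcal T_\ell=\{y:\ h(y)\le2C_1\mu,\ \operatorname{dist}(y,X)\le\ell/\sqrt n\}.$$

If $y\in\mathcal T_\ell$, then $X\cap B(y,2\ell/\sqrt n)$ has volume at least $cn^{-D}$, by (2.5). This set lies in $\{h\le C\ell^2\mu\}$, since $\sqrt h$ is Lipschitz and $\mu\ge1/n$. Integrating over $y\in\mathcal T_\ell$ and exchanging the integrals gives

$$cn^{-D}\,|\mathcal T_\ell|\le(2\ell/\sqrt n)^{2M}\,\Omega(C\ell^2\mu).$$

Hence $d_n|\mathcal T_\ell|\le C\ell^{2M+2\lambda}n^Dw(\mu)$. With $\mathcal T_0=\emptyset$, (2.10) gives $\varphi\le C_p\ell^{-p}$ on $\mathcal T_\ell\setminus\mathcal T_{\ell-1}$. Choose $p>2M+2\lambda+1$ and sum over $\ell$ in (2.9). This proves the bound on $\nu$. Finally, for $s\le n$,

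$$\mathcal N(s)\le\sum_{i\ge1}e^{1-i}\,\nu(i/s)\le Cn^Dw(1/s).\qquad\square$$

## 3 Examples

### 3.1 Particle number and the SYK perturbation

Take $u_\theta=\operatorname{diag}(1,e^{i\theta})$. Then $X=\mathbb P^1$ consists of the matrices $\operatorname{diag}(x_0,x_1)$, and $Q=n+1$. Let $\omega_{pq}$ be the sum of the squared matrix elements of the $v_a$ from $p$ to $q>p$ particles. Then

$$h=\sum_{p<q}\omega_{pq}|F_{pq}|^2,\qquad F_{pq}=x_0^{k-q}x_1^p\,(x_0^{q-p}-x_1^{q-p}).\tag{3.1}$$

Away from the two poles, all zeros of $F_{pq}$ are simple. Thus $m=1$ and $\lambda=1/\kappa$, where

$$\kappa=\max\Big\{1,\ \min_{\omega_{pq}>0}p,\ \min_{\omega_{pq}>0}(k-q)\Big\}.\tag{3.2}$$

The two minima are the numbers of particles and of holes that a state needs before its charge can change. The exponent of $K$ is $1/2$ exactly when $\kappa=2$, as for $c^\dagger c^\dagger cccc+\text{h.c.}$

For the perturbation $c_1^\dagger c_2c_3c_4+\text{h.c.}$ used in [5], one has $h=|x_0x_1(x_0^2-x_1^2)|^2$ and $\kappa=1$. There are four zeros. Near each, $h$ is asymptotic to the squared distance from that zero, so $Z(s)\sim4/s$. Taking the limit (1.4) and then $s\to\infty$ gives

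$$\frac{\epsilon^2K(t)}n\to\frac2\pi\int\frac{f(E)^2\,dE}{\sqrt{4-E^2}}.\tag{3.3}$$

The ramp is therefore interrupted by a flat stretch. Half of its height comes from half filling, and half from the nearly empty and nearly full sectors.

For qubits we can also go beyond $s=n$. A homogeneous polynomial $F$ of degree $j$ defines a linear map $\widehat F:x^{\otimes n}\mapsto F(x)\,x^{\otimes(n-j)}$, and products of polynomials correspond to compositions. Comparing expectation values in all the states $x^{\otimes n}$ shows that $L=\sum\omega_{pq}\widehat F_{pq}^\dagger\widehat F_{pq}$.

Let $F$ be a generic linear combination of those $F_{pq}$ with $\omega_{pq}>0$. Then $\widehat F^\dagger\widehat F\le CL$. At a common zero of these polynomials, $F$ has the smallest of their multiplicities. Its other zeros are simple by Bertini's theorem. Hence $F=F_1\cdots F_\kappa$, where each $F_i$ is nonconstant and has only simple zeros.

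Apply Proposition 1(c) to the symbol $|F_i|^2$, which has $\lambda=m=1$, at the level $\max(\mu^{1/\kappa},C/n)$. It gives $\|\widehat F_i\xi\|^2\ge\mu^{1/\kappa}\|\xi\|^2$ on a subspace of codimension at most $C(1+n\mu^{1/\kappa})$. Codimensions add at worst under composition. So $\|\widehat F\xi\|^2\ge\mu\|\xi\|^2$ on a subspace obeying a bound of the same form, and the min-max principle gives

$$\nu(\mu)\le C(1+n\mu^{1/\kappa})\qquad\text{for all }\mu>0.$$

Together with Proposition 1(a) and $\mathcal N\ge1$, this proves

$$\mathcal N(s)\asymp1+ns^{-1/\kappa}\qquad(s\ge1),\tag{3.4}$$

with the upper bound valid for all $s>0$. The enhancement drops to order one at a Thouless time $t\asymp n^\kappa/\epsilon^2$. For $\kappa=1$ this matches the estimate $Q_{\rm eff}^2/\Gamma$ with $Q_{\rm eff}\sim\sqrt n$ suggested by [5], although the shape of the SFF differs. For $\kappa\ge3$ it is longer than the time needed to diffuse across all $Q$ sectors at rate $\epsilon^2$.

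### 3.2 Several species

Let each site be empty or hold one particle of type $A$ or $B$. Then $G=U(1)^2$ and $X=\mathbb P^2$, with coordinates $x_0,x_A,x_B$. For a reaction $v=|S\rangle\langle S'|+\text{h.c.}$ one finds $h=|x^S-x^{S'}|^2$, where $x^S$ is the monomial of the configuration $S$.

The reaction $AA\leftrightarrow BB$ gives $x_A^2-x_B^2$. Its zero set is two lines crossing at the vacuum. Thus $\lambda=1$, $m=2$ and

$$K(t)\asymp n^2\epsilon^{-2}\log(\epsilon^2t).$$

The reaction $AA\emptyset\leftrightarrow BBB$ gives the cubic $x_0x_A^2-x_B^3$, whose only singularity is a cusp at the vacuum. The usual resolution has $(a_i,b_i)=(1,0),(2,1),(3,2),(6,4)$. Thus $\lambda=5/6$, $m=1$ and

$$K(t)\asymp n^2\epsilon^{-5/3}\,t^{1/6}.$$

Finally, put $r$ qubits on each site and let $G=U(1)^r$. Break each factor by an operator with $(p,q,k)=(\kappa,\kappa+1,2\kappa+1)$, and divide all the operators by $\sqrt r$. Then $X=(\mathbb P^1)^r$ with the product metric, and $h$ is the average of $r$ copies of (3.1). The integral $Z$ factorises, so $\lambda=r/\kappa$. With (2.8), this proves part 3 of the theorem.

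### 3.3 Non-abelian symmetries

For $SU(2)$ acting on spins $\frac12$, one has $X=\mathbb P^3$. Write $x=\sum_{i=0}^3x_i\sigma^i/\sqrt2$. The field $v=\sigma^3$ gives $h=2(|x_1|^2+|x_2|^2)$, so $\lambda=2$. The couplings $v_a=\sigma^a\otimes\sigma^a/\sqrt3$ give

$$h=\frac83\sum_{i<j}|x_ix_j|^2.\tag{3.5}$$

This has four nondegenerate zeros, so $\lambda=3$. In both cases $m=1$, and the SFF falls as a power of time.

Now allow empty sites, so that $U(2)$ acts on $\mathbb C\oplus\mathbb C^2$ and $X=\mathbb P^4$. The same couplings, acting when both sites are occupied, break the same three generators. The function $h$ is still (3.5), but it now vanishes on four lines through the vacuum. Blowing up the vacuum gives $(a_i,b_i)=(2,3)$, and blowing up the lines then gives $(1,2)$. Hence $\lambda=2$ and $m=1$. The pattern of broken generators alone does not determine the exponent.

## 4 The ramp: a loop equation approach

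### 4.1 General framework

Let $U(t)=e^{iHt}$ and define

$$\mathcal C(t,t')=\mathbb E[\operatorname{Tr}U(t)\operatorname{Tr}U(-t')]-\mathbb E\operatorname{Tr}U(t)\;\mathbb E\operatorname{Tr}U(-t').$$

**Proposition 2.** *For $T\ge1$ and $|t|,|t'|\le T$, with an absolute constant $C$,*

$$\Big|\mathcal C(t,t')-\sum_{j\ge1}j\,J_j(2t)J_j(2t')\operatorname{Tr}_{\mathcal A}\eta^j\Big|\le\frac{CQ^{5/2}T^6}N.\tag{4.1}$$

We first collect the tools for the proof. Write $H=\sum_\alpha\xi_\alpha K_\alpha$, with independent standard Gaussians $\xi_\alpha$ and Hermitian $K_\alpha$. Then

$$\eta(B)=\sum_\alpha K_\alpha BK_\alpha,\qquad\partial_\alpha U(t)=i\int_0^tU(\tau)K_\alpha U(t-\tau)\,d\tau.$$

The map $\eta=\Pi\eta\Pi$ is a unital, trace-preserving contraction. The neutral factor enters only through

$$\|B\|\le N^{-1/2}\|B\|_2\qquad(B\in\mathcal A).\tag{4.2}$$

Let $e$ run over an orthonormal basis of $\mathcal A$. Computing the trace of the map $B\mapsto Y\eta(B)Y'$ in two ways gives

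$$\sum_\alpha\operatorname{Tr}(K_\alpha Y)\operatorname{Tr}(K_\alpha Y')=\sum_e\operatorname{Tr}\big(e^\dagger Y\eta(e)Y'\big).\tag{4.3}$$

Therefore

$$\sum_\alpha|\operatorname{Tr}K_\alpha Y|^2\le Q\min\big\{\|Y\|^2,\ \|Y\|_2^2/N\big\}.\tag{4.4}$$

The Gaussian Poincaré inequality, $\operatorname{Var}F\le\sum_\alpha\mathbb E|\partial_\alpha F|^2$, then gives $\operatorname{Var}\operatorname{Tr}U(t)\le Qt^2$.

We use the convolution $(F*F')(t)=\int_0^tF(\tau)F'(t-\tau)\,d\tau$, with an oriented integral when $t<0$. Let $g(t)=J_1(2t)/t$. Its convolution powers are $g_j(t)=jJ_j(2t)/t$, and standard Bessel identities give

$$g_1'=-g_2,\qquad g_j'=g_{j-1}-g_{j+1}\ \ (j\ge2),\qquad J_0(2\,\cdot)*g_j=J_j(2\,\cdot),$$

$$\sum_{j\ge1}g_j^2=1,\qquad\sum_{j\ge1}j^2g_j^2=1+3t^2.$$

By Cauchy–Schwarz, $\sum_j|g_j(t)|\le3T$.

Both terms on the left of (4.1) are at most $QT^2$ in modulus. The proposition is thus trivial unless $N>6QT^4$, which we now assume.

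### 4.2 Solving the loop equations

**One-point function.** Put $\Delta(t)=\Pi U(t)-g(t)1$ and $a=Q^2T^2/N$. The component of $\partial_\alpha\Delta$ along $e$ has the form $\operatorname{Tr}K_\alpha Y_e$ with $\|Y_e\|_2\le T$. By (4.4), $\sum_\alpha\|\partial_\alpha\Delta\|_2^2\le a$. The Poincaré inequality gives

$$\mathbb E\|\Delta-\bar\Delta\|_2^2\le a,\qquad\operatorname{Var}\|\Delta\|_2^2\le4a\,\mathbb E\|\Delta\|_2^2,\tag{4.5}$$

where $\bar\Delta=\mathbb E\Delta$.

Gaussian integration by parts gives $\partial_t\mathbb EU(t)=-\int_0^t\mathbb E[\eta(U(\tau))U(t-\tau)]\,d\tau$. Apply $\Pi$ and subtract $g'=-g*g$ to obtain

$$\bar\Delta'=-(1+\eta)\,g*\bar\Delta-r_1,\qquad r_1(t)=\int_0^t\mathbb E[\eta(\Delta(\tau))\Delta(t-\tau)]\,d\tau.$$

This linear Volterra equation, like those below, has a unique solution. Since $\bar\Delta(0)=0$, the Bessel identities show that

$$\bar\Delta=-\sum_{j\ge0}(-\eta)^jg_{2j+1}*r_1.$$

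Let $\sigma(\tau)=\sup_{|t|\le\tau}\mathbb E\|\Delta(t)\|_2^2$ for $\tau\le T$. By (4.2), $\|r_1\|_2\le T\sigma/\sqrt N$, and so $\|\bar\Delta\|_2\le3T^3\sigma/\sqrt N$. Hence

$$\sigma\le a+9T^6\sigma^2/N.$$

Because $N>6QT^4$, this excludes the value $\sigma=2a$. The function $\sigma$ is continuous and starts at zero, so it stays below $2a$. With (4.5), we conclude that for $|t|\le T$,

$$\mathbb E\|\Delta\|_2^2\le2a,\qquad\mathbb E\|\Delta\|_2^4\le12a^2,\qquad\mathbb E\|\Delta\|,\ \mathbb E\|\eta(\Delta)\|\le\beta:=\sqrt{2a/N}.\tag{4.6}$$

**Two-time propagator.** Define a map on $\mathcal A$ by $W(t,t')B=\mathbb E\,\Pi\big(U(t)BU(-t')\big)$. Integration by parts gives

$$\begin{aligned}\partial_tWB=&-\int_0^t\mathbb E\big[\eta(U(\tau))\,\Pi\big(U(t-\tau)BU(-t')\big)\big]d\tau\\&+\int_0^{t'}\mathbb E\big[\eta\big(U(t)BU(-\tau)\big)\,\Pi U(\tau-t')\big]d\tau.\end{aligned}$$

Replace $\eta(U(\tau))$ by $g(\tau)$ and $\Pi U(\tau-t')$ by $g(t'-\tau)$. By (4.6),

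$$\partial_tW=-g*_tW+\eta\,g*_{t'}W+r_2,\qquad\|r_2\|\le2T\beta,\qquad\|W(0,t')-g(t')\|\le\beta.$$

Here the norms are those of maps on $(\mathcal A,\|\cdot\|_2)$.

Let $\mathsf g$ denote convolution with $g$ in $t'$. The solution operator of the homogeneous equation is $\sum_{j\ge0}g_{j+1}(t)\,\eta^j\mathsf g^j$, as one checks by substitution. On bounded functions of $t'\in[-T,T]$ its norm is at most $1+T$, because $|g_1|\le1$ and $\sum_{j\ge1}|g_{j+1}(t)g_j(t')|\le1$. Duhamel's formula gives

$$\Big\|W(t,t')-\sum_{j\ge1}g_j(t)g_j(t')\,\eta^{j-1}\Big\|\le(1+T)(1+2T^2)\beta\le\frac{CQT^4}N.\tag{4.7}$$

**Covariance of traces.** Let $\zeta=\operatorname{Tr}U(-t')-\mathbb E\operatorname{Tr}U(-t')$. Integration by parts and (4.3) give

$$\partial_t\mathcal C=-\int_0^t\mathbb E\big[\operatorname{Tr}\big(\eta(U(\tau))U(t-\tau)\big)\,\zeta\big]d\tau+t'\operatorname{Tr}_{\mathcal A}(W\eta).$$

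Expand the first term in $\Delta$. The constant part drops out because $\mathbb E\zeta=0$, leaving

$$\partial_t\mathcal C=-2g*_t\mathcal C+t'\operatorname{Tr}_{\mathcal A}(W\eta)+r_3.$$

The remainder $r_3$ is quadratic in $\Delta$. By (4.6) and $\mathbb E|\zeta|^2\le QT^2$,

$$|r_3|\le T\cdot\sqrt{12}\,a\cdot\sqrt Q\,T\le CQ^{5/2}T^4/N.$$

Since $\mathcal C(0,t')=0$, the solution is

$$\mathcal C=J_0(2\,\cdot)*_t\big[t'\operatorname{Tr}_{\mathcal A}(W\eta)+r_3\big].$$

Insert (4.7) and use $|J_0|\le1$. The main term is the series in (4.1), and the error is at most $C(Q^2T^6+Q^{5/2}T^5)/N$. This proves Proposition 2. $\square$

### 4.3 Spectral form factor with an energy filter

Write $f(H)e^{iHt}=\int\hat f(\tau)\,U(t+\tau)\,d\tau$, where $\hat f$ decays faster than any power. Integrating (4.1) against $\hat f$ and its conjugate gives, for $t\ge1$,

$$K(t)=\sum_{j\ge1}j\,|c_j|^2\operatorname{Tr}_{\mathcal A}\eta^j+O\Big(\frac{Q^{5/2}t^6}N\Big).\tag{4.8}$$

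Here the $c_j$ are the Fourier coefficients of $F(\theta)=f(2\sin\theta)\,e^{2it\sin\theta}$. For $N\ge Q^3t^6$ the error is $O(1)$.

Choose $y_0\in(0,1]$ such that $\sqrt{4-E^2}\ge2y_0$ on the support of $f$. For $j\ge1$ outside $[y_0t,3t]$, the phase $2t\sin\theta-j\theta$ has derivative at least $c(t+j)$ in modulus on the support of $F$. Repeated integration by parts gives $|c_j|\le C_p(t+j)^{-p}$. These values of $j$ contribute $O(Qt^{-D})$ to (4.8).

To locate the remaining weight, use Parseval's identity:

$$\sum_{j\in\mathbb Z}|c_j|^2e^{i\omega j/t}=\int_{-\pi}^\pi\frac{d\theta}{2\pi}F(\theta+\omega/t)\overline{F(\theta)}\ \xrightarrow{t\to\infty}\ \int_{-\pi}^\pi\frac{d\theta}{2\pi}f(2\sin\theta)^2e^{2i\omega\cos\theta}.$$

Lévy's continuity theorem and the substitution $E=2\sin\theta$ give, for every continuous $\phi$,

$$\frac1t\sum_{y_0t\le j\le3t}j\,|c_j|^2\phi(j/t)\to\int\frac{dE}{2\pi}f(E)^2\,\phi\big(\sqrt{4-E^2}\big).\tag{4.9}$$

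Since $0\le\epsilon^2L\le\frac12$, we also have $\mathcal N(2\epsilon^2j)\le\operatorname{Tr}_{\mathcal A}\eta^j\le\mathcal N(\epsilon^2j)$. Take $\phi=1$ in (4.9), and use $\mathcal N\ge1$ to absorb the $O(1)$ error. For $t\ge t_0$ this gives

$$c\,t\,\mathcal N(6s)\le K(t)\le C\,t\,\mathcal N(y_0s)+CQt^{-D}.\tag{4.10}$$

For $s\ge2$ the last term is at most $Cn^Ds^{-\lambda}$, because $\lambda\le D$ and $s\le t$. Part 1 of the theorem now follows from Proposition 1(a) and (c), and part 4 follows from (3.4).

At fixed $s$ and for $j\le3t$, one has $\operatorname{Tr}_{\mathcal A}\eta^j=(1+O(\epsilon^2))\,\mathcal N(\epsilon^2j)$. Part 2 follows from Proposition 1(b) and from (4.9) with $\phi(y)=Z(sy)$. Part 3 was proved in section 3.2, so the proof of the theorem is complete.

## 5 Discussion

In the ensembles (2.1), the overshoot of the ramp measures the volume of complexified symmetry transformations that nearly commute with the perturbation. Near invertible transformations this volume simply counts broken generators. Any departure from that count comes from non-invertible ones. In the abelian examples $|x_i|^2$ is the density of species $i$, so these describe dilute sectors where the reaction stalls. Such sectors occupy very little of the Hilbert space, but each carries a full ramp.

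The theorem concerns random matrices of the unitary class, in which every sector equilibrates on a microscopic time scale. It is not a theorem about the SYK Hamiltonian. It does show that binomial sector sizes and the operator $c^\dagger ccc$ do not by themselves produce a $\sqrt t$ regime at large $n$. For $n=13$, the size simulated in [5], our window spans less than a decade, so the asymptotic law need not be visible there.

### 5.1 Future directions

We expect the neutral factor to be unnecessary well inside the window, since the sectors that dominate there are already large. We have not proved this. For $s\gg n$ our lower bound remains valid, but we have a matching upper bound only for particle number on qubits. In general the strata of the zero set of $h$ may produce further power laws before the Thouless time.

A physical test would be to compare $c^\dagger ccc$ with $c^\dagger c^\dagger cccc$ as perturbations of one chaotic Hamiltonian. Both carry charge two and leave the same $\mathbb Z_2$ unbroken. In our ensemble their Thouless times nevertheless differ by a factor of order $n$.

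## Appendix

### A Coherent states away from $X$

We prove (2.10). Let $\rho=\operatorname{dist}(y,X)$. The bound is trivial if $\rho\sqrt n\le1$, and $Py^{\otimes n}=0$ if $\rho=\pi/2$. We exclude these cases, so in particular $D<M$. Choose unitary coordinates with $y=(1,0,\dots,0)$, and let $z\in\mathbb C^M$ be the corresponding affine coordinate.

**A separating polynomial.** We first construct a polynomial $F=\sum F_\alpha z^\alpha$ of degree at most $\delta$ that vanishes on the affine part of $X$ and satisfies

$$F(0)=1,\qquad|F_\alpha|\le C\rho^{-|\alpha|}.\tag{A.1}$$

Rescale $z$ by $1/\tan\rho$. This turns $X$ into a variety $X'$ of the same degree and dimension that avoids $\{|z|<1\}$. Each unit vector $(x_0,x')$ on $X'$ therefore has $|x'|\ge1/\sqrt2$. By (2.5), $X'$ is covered by at most $C\vartheta^{-2D}$ balls of radius $\vartheta$ centred on $X'$, with $C$ depending only on $D$ and $\delta$.

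Let $\Lambda:\mathbb C^M\to\mathbb C^{D+1}$ consist of the first $D+1$ rows of a Haar unitary. At each centre, the probability that $|\Lambda x'|\le2\vartheta$ is at most $C\vartheta^{2D+2}$. Fix a small $\vartheta$ depending only on $M$ and $\delta$. A union bound then gives a $\Lambda$ with $|\Lambda x'|>2\vartheta$ at every centre, and hence $|\Lambda x'|\ge\vartheta$ on all of $X'$.

The projection $[x_0:x']\mapsto[x_0:\Lambda x']$ has its centre disjoint from $X'$. Its image is thus a hypersurface in $\mathbb P^{D+1}$ of degree at most $\delta$, which avoids the affine ball $|z'|<\vartheta$. Let $\tilde F(z')$ be its equation, normalised by $\tilde F(0)=1$.

On each complex line through the origin, $\tilde F=\prod_i(1-\zeta/\zeta_i)$ with $|\zeta_i|\ge\vartheta$. Hence $|\tilde F|\le2^\delta$ on the ball, and Cauchy's estimates bound the coefficients of $\tilde F$ by a constant. Since $\tan\rho\ge\rho$, the polynomial $F(z)=\tilde F(\Lambda z/\tan\rho)$ satisfies (A.1).

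**The overlap.** Identify $\xi\in\operatorname{Sym}^n\mathbb C^{M+1}$ with the polynomial $\langle\xi,(1,z)^{\otimes n}\rangle$. The state $y^{\otimes n}$ becomes the constant 1. The space $\mathcal A^\perp$ becomes the space of polynomials of degree at most $n$ that vanish on the affine part of $X$, which is dense in $X$. Monomials are orthogonal, with

$$\|z^\alpha\|^2=\frac{\alpha!\,(n-|\alpha|)!}{n!}\le C_\alpha\,n^{-|\alpha|}.$$

Let $p$ be a positive integer and $n\ge p\delta$. The polynomial $1-(1-F)^p$ lies in $\mathcal A^\perp$, while $(1-F)^p$ contains only degrees $p$ to $p\delta$. By (A.1),

$$\|Py^{\otimes n}\|\le\|(1-F)^p\|\le C_p\sum_{i=p}^{p\delta}(\rho\sqrt n)^{-i}\le C_p'\,(\rho\sqrt n)^{-p}.$$

The finitely many values $n<p\delta$ are absorbed into the constant. This proves (2.10). $\square$
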